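\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\C}{\mathbb{C}}

\title{Holomorphic Neural Networks:\\ Universal Approximation from Liouville's Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the universal approximation theorem of Calaf\`a, Hovad, Engsig-Karup and Andriollo: on a simply-connected domain, shallow networks with an entire non-polynomial activation approximate every holomorphic function uniformly on compact sets. Existing arguments rest on a theorem of Luh, Runge or Mergelyan, and none of these is used here. Specifically, we adapt a device of Dixon to turn a functional that annihilates all neurons into an entire function, and Liouville's theorem then shows that the functional annihilates the target too. Compared with the standard route, there is no contour to construct around the compact set, no global integral formula for the target and no intermediate rational approximation.
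\end{abstract}

\noindent\textbf{Keywords:} Complex-valued neural networks $\cdot$ Universal approximation $\cdot$ Liouville's theorem $\cdot$ Runge's theorem

\section{Introduction}

Several boundary value problems in the plane, including those of linear elasticity, can be expressed through holomorphic potentials. A neural network with holomorphic output then satisfies the differential equations exactly, and only the boundary conditions have to be learned. This strategy was applied to the Laplace equation by Ghosh et al.\ \cite{ghosh} and to elasticity by Calaf\`a et al.\ \cite{calafa}. The latter work justifies it by a universal approximation theorem, which is the subject of this note.

For real-valued networks, two techniques for such theorems are well established. Cybenko \cite{cybenko} studied the functionals that annihilate every neuron, while Leshno et al.\ \cite{leshno} and Mhaskar \cite{mhaskar} produced monomials by differentiating a neuron with respect to its weight. The second technique was carried over to the complex field by Voigtlaender \cite{voigtlaender} and, for entire activations, by Park and Wojtowytsch \cite{park}.

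Reaching the polynomials is, however, the easy half of the holomorphic problem. Since networks are entire functions, truncating their Taylor series shows that the theorem of \cite{calafa} implies Runge's theorem \cite{runge} for simply-connected domains. A proof that quotes Runge's theorem, or a stronger one, therefore leaves its harder half in the citation.

On the side of classical function theory, Dixon \cite{dixon} proved the global Cauchy theorem by gluing the integral of a difference quotient to a Cauchy integral and applying Liouville's theorem. We use the same gluing, with an annihilating functional in place of integration over a cycle. The two halves of the problem then take one paragraph each.

Section~\ref{sec:setting} collects the elementary tools. Section~\ref{sec:theorem} states and proves the theorem, and Section~\ref{sec:comparison} compares the proof with the known ones. Finally, Section~\ref{sec:conclusions} discusses its limitations.

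\section{Setting: functionals and simply-connected domains}\label{sec:setting}

Let $D\subset\C$ be a simply-connected domain, i.e., a connected open set in which every loop is contractible, and let $H(D)$ be the space of holomorphic functions on $D$. Fix a non-empty compact set $K\subset D$ and equip $C(K)$ with the supremum norm. We denote by $U$ the unbounded component of $\C\setminus K$, so that $U$ is open and connected and $\partial U\subset K$.

Besides Taylor expansion on a disc, the identity theorem and Liouville's theorem, we quote two facts.
\begin{enumerate}
\item \emph{Hahn--Banach theorem}: a vector of a normed space lies in the closure of a linear subspace if it is annihilated by every continuous linear functional that annihilates the subspace.
\item \emph{Logarithms}: a continuous function without zeros on a simply-connected domain has a continuous logarithm, whereas $z-a$ has none on a circle centered at $a$.
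\end{enumerate}

Throughout, a continuous linear functional $\Lambda$ on $C(K)$ acts in the variable $z$. As with integrals, if $W$ is open and $F(z,w)$ is continuous on $K\times W$ and holomorphic in $w$, then
\begin{equation}\label{eq:parameter}
w\mapsto\Lambda\big(F(z,w)\big)\ \text{ is holomorphic on $W$ and can be differentiated under $\Lambda$.}
\end{equation}
Indeed, by Cauchy's estimates on a small disc, the Taylor series of $F$ in $w$ converges in $C(K)$, so $\Lambda$ can be applied term by term. This covers the quotient $(g(z)-g(w))/(z-w)$ with $g\in H(D)$ and $W=D$, understood as $g'(z)$ when $w=z$, because near the diagonal it equals $\int_0^1 g'(w+t(z-w))\,dt$.

Simple connectivity enters only through the following lemma, which says that the holes of $K$ lie in $D$. The argument is the classical one behind the separation criteria of Borsuk \cite{borsuk} and Eilenberg \cite{eilenberg}.

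\begin{lemma}\label{lem:cover}
$D\cup U=\C$.
\end{lemma}

\begin{proof}
Suppose that $a\notin D\cup U$. Then $z-a$ has a continuous logarithm on $D$. Multiplying it by a continuous function that equals $1$ on $K$ and has compact support in $D$, we get a continuous $\ell:\C\to\C$ with $e^{\ell(z)}=z-a$ on $K$. Let $f(z)=z-a$ on $U$ and $f(z)=e^{\ell(z)}$ elsewhere. This function has no zeros, and it is continuous since $\partial U\subset K$. Hence, it has a continuous logarithm on $\C$. This is impossible, as $f(z)=z-a$ on large circles centered at $a$.
\end{proof}

\section{Holomorphic Neural Networks}

Given an entire activation function $\phi$, a \emph{neuron} is a function $z\mapsto\phi(bz+c)$ with $b,c\in\C$, and a \emph{shallow network} is a finite complex linear combination of neurons.

\subsection{Universal approximation theorem}\label{sec:theorem}

The following is Theorem~1 of \cite{calafa}. The domain may be unbounded, its boundary may be irregular, and $K$ may separate the plane.

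\begin{theorem}\label{theo:main}
Suppose that $\phi$ is entire and not a polynomial, and that $D\subset\C$ is a simply-connected domain. For every $g\in H(D)$, every compact $K\subset D$ and every $\varepsilon>0$, there are $N\in\mathbb{N}$ and $\{a_j,b_j,c_j\}_{j=1}^N\subset\C$ such that
\begin{equation*}
\sup_{z\in K}\Big|g(z)-\sum_{j=1}^N a_j\phi(b_jz+c_j)\Big|<\varepsilon.
\end{equation*}
\end{theorem}

\begin{proof}
Let $\Lambda$ be a continuous linear functional on $C(K)$ with $\Lambda(\phi(bz+c))=0$ for all $b,c\in\C$. By the Hahn--Banach theorem, it suffices to show that $\Lambda(g)=0$.

Differentiating $n\ge0$ times in $b$ at $b=0$ gives $\phi^{(n)}(c)\Lambda(z^n)=0$ for all $c$. Since $\phi$ is not a polynomial, $\Lambda(z^n)=0$. Consequently,
\begin{equation}\label{eq:kernel}
\Lambda\left(\frac{1}{z-w}\right)=0,\qquad w\in U.
\end{equation}
Indeed, for large $|w|$ this follows from the series $1/(z-w)=-\sum_{n\ge0}z^n/w^{n+1}$, which converges uniformly on $K$, and it extends to $U$ by \eqref{eq:parameter} and the identity theorem.

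Now define
\begin{equation}\label{eq:glue}
h(w):=
\begin{cases}
\displaystyle\Lambda\left(\frac{g(z)-g(w)}{z-w}\right), & w\in D,\\[4mm]
\displaystyle\Lambda\left(\frac{g(z)}{z-w}\right), & w\in U.
\end{cases}
\end{equation}
Both expressions are holomorphic by \eqref{eq:parameter}, and they agree on $D\cap U$ by \eqref{eq:kernel}. Thus, $h$ is entire by Lemma~\ref{lem:cover}. As $w\to\infty$, we have $w/(z-w)\to-1$ uniformly on $K$, so $wh(w)\to-\Lambda(g)$. By Liouville's theorem, $wh(w)$ is the constant $-\Lambda(g)$. Setting $w=0$ gives $\Lambda(g)=0$.
\end{proof}

\begin{remark}\label{rmk:parameters}
The proof also yields the bounded inner parameters of \cite[Remark~1]{calafa}. The derivatives of $\phi$ have countably many zeros in total, so there is $\xi$ with $\phi^{(n)}(\xi)\neq0$ for all $n\ge0$. Fix $z_0\in\C$ and assume only that $\Lambda(\phi(b(z-z_0)+\xi))=0$ when $b$ is a root of unity. This entire function of $b$ then vanishes identically. Hence, $\Lambda((z-z_0)^n)=0$ for all $n$, and the rest of the proof is unchanged. Finitely many roots of unity are $N$-th roots for a common $N$, so one can take $b_j=e^{2\pi ij/N}$ and $c_j=\xi-b_jz_0$.
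\end{remark}

\begin{remark}\label{rmk:quotient}
The Hahn--Banach theorem only serves to keep $h$ scalar-valued. If $A$ is the closure of the networks in $C(K)$, one can instead take $\Lambda$ to be the quotient map onto the Banach space $C(K)/A$. The identity theorem and Liouville's theorem hold for Banach-valued analytic functions with their usual proofs \cite[Chapter~IX]{dieudonne}. The same lines then give $\Lambda(g)=0$, that is, $g\in A$.
\end{remark}

\subsection{Comparison with previous approaches}\label{sec:comparison}

The argument in \cite{calafa} starts from a density theorem of Luh \cite{luh} on overconvergent power series. It matches Taylor coefficients by solving a Vandermonde system and then estimates a double series. None of these steps appears above. In particular, we avoid a coefficient estimate that does not follow from the stated assumptions (see Appendix~\ref{app:estimate}).

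The closest earlier result is \cite[Theorem~1.1]{park}, by which networks and polynomials have the same uniform closure on bounded sets. Combining it with Runge's theorem is the simplest previous route to Theorem~\ref{theo:main} that we know. (Both \cite{park} and \cite{ghosh} quote the deeper theorem of Mergelyan at this point.) If Runge's theorem is granted, that route is of course very short. Our comparison concerns complete arguments.

The survey \cite[Section~2]{ffw} identifies the following as the simplest proof of Runge's theorem. One surrounds $K$ by a contour inside $D$, represents $g$ by Cauchy's formula, passes to Riemann sums, and moves the resulting poles to infinity along chains of discs. Since $K$ is arbitrary, both the contour and the validity of the formula on it need a proof, usually by a grid of squares \cite[Theorem~13.5]{rudin}. The dual proofs in \cite[Theorem~13.6]{rudin} and \cite[Section~1.3]{hormander} replace the moving of poles by \eqref{eq:kernel}, a step that we borrow. They still need a global representation of $g$, given by the grid contour in the first case and by the Cauchy--Pompeiu formula with a smooth cutoff in the second. This representation is then integrated against a measure by Fubini's theorem.

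The saving lies here: \eqref{eq:glue} removes the representation of $g$ altogether, and the only property of $g$ that we use is that its difference quotient has a removable singularity. Table~\ref{tab:comparison} summarizes the difference.

\begin{table}[ht]
\centering
\begin{tabular}{lccc}
\toprule
 & \cite{park} + direct Runge & \cite{park} + dual Runge & Present proof\\
\midrule
Contour around $K$, or Cauchy--Pompeiu & yes & yes & no\\
Global integral formula for $g$ & yes & yes & no\\
Rational approximants, moving of poles & yes & no & no\\
Measures and Fubini's theorem & no & yes & no\\
Hahn--Banach theorem or quotient space & no & yes & yes\\
Liouville's theorem & no & no & yes\\
\bottomrule
\end{tabular}
\caption{Ingredients of the complete proofs. All three also use differentiation in the weight, a geometric series, and Lemma~\ref{lem:cover} or an equivalent topological fact.}
\label{tab:comparison}
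\end{table}

The individual devices are classical, and the gluing \eqref{eq:glue} is Dixon's. We also recall that J.~M\"uller and J.~Wengenroth have treated the theorems of Cauchy and Runge together along Dixon's lines. We could not verify this attribution, and we claim no priority for applying the gluing to a functional. The contribution of this note is the resulting direct proof of Theorem~\ref{theo:main}.

\section{Conclusions and outlook}\label{sec:conclusions}

Universal approximation by holomorphic networks follows from the identity theorem and Liouville's theorem, with no prior approximation result. Each hypothesis has one role. The activation is non-polynomial so that \eqref{eq:kernel} holds, the target is holomorphic so that $h$ is holomorphic on $D$, and the domain is simply connected so that $h$ is defined on the whole plane.

Like the theorem itself, the proof is qualitative. It controls $b_j$ and $c_j$ (Remark~\ref{rmk:parameters}), but it gives no bound on the width $N$ or on the outer weights $a_j$. It would be interesting to obtain such bounds from a quantitative form of \eqref{eq:kernel} for networks of fixed width.

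\appendix
\section{Testing the coefficient estimate}\label{app:estimate}

This appendix is not needed for the proof. Let $\phi_n:=\phi^{(n)}(\xi)/n!$, where $\xi$ is any point at which all these coefficients are non-zero. The argument in \cite{calafa} uses that, for every $R>0$, there is $m_0$ such that $|\phi_{lN+m}/\phi_m|\le R^{-lN}$ whenever $l\ge1$ and $m_0\le m<N$. An infinite radius of convergence does not imply this. Take $\xi=0$ and the entire function with $\phi_n=1/n!$ for even $n$ and $\phi_n=1/(n!)^2$ for odd $n$. For $l=1$, $N=m+2$ and all large odd $m$,
\begin{equation*}
\frac{\phi_{N+m}}{\phi_m}=\frac{(m!)^2}{(2m+2)!}\ge\frac{4^{-m}}{(2m+2)^2}>5^{-N},
\end{equation*}
so the estimate fails for $R=5$. The theorem itself is unaffected, as Section~\ref{sec:theorem} shows.

\end{document}
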